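# A Short Proof of the Cluster-Structure Mistake Bound for Graph Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbster bounded the mistakes of the POUNCE algorithm by a covering number, plus a margin term, plus one. His proof rests on a maximum principle for signed Laplacians. We give a short, self-contained proof in which that principle is replaced by a single inequality: clipping the comparator to $[-1,1]$ does not increase its semi-norm. The algorithm and the hypotheses are unchanged, and the additive one disappears. We also show that the bound is false for general positive definite kernels, so the one step that uses diagonal dominance cannot be omitted.

## 1 Introduction

In online graph labeling, a learner who knows a graph is asked about its vertices one at a time. On trial $t$ it receives a vertex $i_t$, guesses a label $\hat y_t$, and is then told the true label $y_t\in\{-1,1\}$. One wants the set $\mathcal M$ of mistaken trials to be small whenever the labels vary little across edges and the vertices fall into a few tight clusters.

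Herbster's POUNCE algorithm has this property. The main theorem of [2] (Theorem 2 there) states that

$$|\mathcal M|\le \mathcal N(X,\rho)+\|\mathbf u\|^2\rho+1 \tag{1}$$

for every $\rho>0$. Here $\mathcal N(X,\rho)$ counts the sets of squared diameter at most $\rho$ needed to cover the inputs. The comparator $\mathbf u$ is any vector with margin at least one on the mistaken trials, and $\|\cdot\|$ is the semi-norm of a Laplacian or signed Laplacian.

We prove (1) without its last term. The idea is to clip $\mathbf u$ to a vector $\mathbf c\in[-1,1]^n$ and follow the squared distance from $\mathbf c$ to the algorithm's hypothesis. This distance starts at no more than $\|\mathbf u\|^2$ and never grows. Every mistake either is the first in its cluster or lowers the distance by at least $1/\rho$.

The complete proof consists of identity (3), Lemma 1 and Section 4.1, and uses only elementary linear algebra. Sections 4.2 and 5 are complements on which it does not depend.

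## 2 Background

The bound (1) refines Novikoff's analysis of the perceptron [9] and its application to graphs by Herbster and Pontil [5]. Herbster, Lever and Pontil [4] combine it with logarithmic bounds for graphs of large diameter. Herbster and Lever [3] prove a related cover bound, already free of an additive constant, for a different algorithm and for comparators that interpolate the labels. Fakcharoenphol and Kijsirikul [6] give a combinatorial analysis of another algorithm, with a bound incomparable to (1). The only earlier proof of (1) itself that we know is the one in [2].

### 2.1 The Original Proof

Herbster first treats comparators that match the labels exactly, up to a constant shift, and lie in the range of the Laplacian. For these he uses the Pythagorean theorem for projections, the Cauchy–Schwarz inequality, and a count that sets aside the first mistake in each cluster.

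To reach comparators that merely have margin one, he proves a maximum principle [2, Theorem 5]. Its proof obtains a constrained minimizer from an existence theorem of convex analysis and differentiates at a coordinate of largest magnitude. It then propagates that magnitude through the graph and rescales to get a contradiction. Finally, a case distinction and a centering step return the comparator to the range of the Laplacian.

### 2.2 What is Kept and What is Removed

We keep Herbster's count of first mistakes and his use of distance as a measure of progress, which for projection methods goes back to Kaczmarz [7]. We remove the maximum principle, and with it the optimization problem, the existence theorem and the propagation argument. We also remove the centering step, since identity (3) holds on all of $\mathbb R^n$ for both kinds of Laplacian.

Clipping is a classical device. That it lowers the energy of an ordinary Laplacian is the Markov property of Dirichlet forms, due to Beurling and Deny [1]; see also [8, Chapter 0]. Inequality (5), which handles signed edges as well, is a matrix instance of the inequality in Ouhabaz's criterion for $L^\infty$-contractivity [10]. Our contribution is the resulting proof of the mistake bound.

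## 3 Preliminaries

The $i$th entry of $\mathbf z\in\mathbb R^n$ is written $z_i$ or $\mathbf z(i)$, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. Given a symmetric positive semidefinite matrix $\mathbf M$ with pseudoinverse $\mathbf M^+$, put

$$\langle\mathbf z,\mathbf z'\rangle:=\mathbf z^\top\mathbf M\mathbf z',\qquad \|\mathbf z\|^2:=\langle\mathbf z,\mathbf z\rangle,\qquad \mathbf v_i:=\mathbf M^+\mathbf e_i .$$

For $X\subseteq\{\mathbf v_1,\dots,\mathbf v_n\}$, let $\mathcal N(X,\rho)$ be the least size of a cover of $X$ by sets within each of which $\|\mathbf v-\mathbf v'\|^2\le\rho$.

### 3.1 The Signed Laplacian

A symmetric matrix $\mathbf M$ is a *signed Laplacian* if $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for every $i$. It is a *Laplacian* if, in addition, its off-diagonal entries are nonpositive and its rows sum to zero. In that case

$$\mathbf z^\top\mathbf M\mathbf z=\sum_{i<j}|M_{ij}|(z_i-z_j)^2 . \tag{2}$$

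It is *irreducible* if the graph of its nonzero off-diagonal entries is connected.

Let $\mathbf M$ be an irreducible Laplacian or be positive definite. Then $\mathbf M$ is positive semidefinite and its null space contains only constant vectors; in the first case this is read off from (2). So $\mathbf e_i-\mathbf e_j$ is orthogonal to the null space, which gives $\mathbf M\mathbf M^+(\mathbf e_i-\mathbf e_j)=\mathbf e_i-\mathbf e_j$. That is,

$$\langle\mathbf z,\mathbf v_i-\mathbf v_j\rangle=z_i-z_j\qquad\text{for all }\mathbf z\in\mathbb R^n. \tag{3}$$

**Lemma 1.** *Let $\mathbf M$ be a positive semidefinite signed Laplacian and let $\mathbf u\in\mathbb R^n$. Define*

$$c_i:=\max\{-1,\min\{1,u_i\}\}. \tag{4}$$

*Then $\|\mathbf c\|^2\le\|\mathbf u\|^2$.*

*Proof.* We have $u_i-c_i=a_ic_i$ with $a_i:=\max\{|u_i|-1,0\}$. Since $|c_j|\le1$ for all $j$, and $c_i^2=1$ whenever $a_i>0$,

$$\langle\mathbf u-\mathbf c,\mathbf c\rangle=\sum_i a_i\sum_j M_{ij}c_ic_j\ \ge\ \sum_i a_i\Big(M_{ii}-\sum_{j\ne i}|M_{ij}|\Big)\ \ge\ 0. \tag{5}$$

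Hence $\|\mathbf u\|^2=\|\mathbf c\|^2+2\langle\mathbf u-\mathbf c,\mathbf c\rangle+\|\mathbf u-\mathbf c\|^2\ge\|\mathbf c\|^2$. □

## 4 The POUNCE Algorithm

Figure 1 shows the algorithm of [2], with names given to its intermediate quantities. It takes the label of the nearest earlier mistake and adjusts it by a difference of two entries of the hypothesis $\mathbf w_t$. As in [2], trial 1 counts as a mistake. Ties between neighbors and the value of $\operatorname{sign}(0)$ may be settled arbitrarily.

> **Initialization:** $\mathbf w_2=\mathbf 0$, $\mathcal M=\{1\}$.
>
> **For** $t=2,\dots,\ell$:
>
> 1. Receive $i_t$. Choose $\eta_t\in\mathcal M$ to minimize $\|\mathbf v_{i_t}-\mathbf v_{i_{\eta_t}}\|$, and put $\mathbf x_t=\mathbf v_{i_t}-\mathbf v_{i_{\eta_t}}$.
> 2. Predict $\hat y_t=\operatorname{sign}(s_t)$, where $s_t=y_{\eta_t}+\mathbf w_t(i_t)-\mathbf w_t(i_{\eta_t})$.
> 3. Receive $y_t$. If $\hat y_t=y_t$, set $\mathbf w_{t+1}=\mathbf w_t$. Otherwise add $t$ to $\mathcal M$ and set
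> $$\mathbf w_{t+1}=\mathbf w_t+\frac{y_t-s_t}{\|\mathbf x_t\|^2}\,\mathbf x_t .$$

**Fig. 1.** Herbster's POUNCE algorithm

**Theorem 2.** *Suppose that $\mathbf M$ is an irreducible Laplacian or a positive definite signed Laplacian. Run* POUNCE *on vertices $i_1,\dots,i_\ell$ with labels $y_1,\dots,y_\ell\in\{-1,1\}$. Let $X=\{\mathbf v_{i_1},\dots,\mathbf v_{i_\ell}\}$ and let $\mathcal M$ be the final set of mistaken trials. Then*

$$|\mathcal M|\le\mathcal N(X,\rho)+\|\mathbf u\|^2\rho \tag{6}$$

*for every $\rho>0$ and every $\mathbf u\in\mathbb R^n$ with $\mathbf u(i_t)y_t\ge1$ for all $t\in\mathcal M$.*

### 4.1 Proof of Theorem 2

Define $\mathbf c$ by (4), so that $\mathbf c(i_t)=y_t$ for all $t\in\mathcal M$. Put $\Phi_t:=\|\mathbf c-\mathbf w_t\|^2\ge0$. By Lemma 1, $\Phi_2=\|\mathbf c\|^2\le\|\mathbf u\|^2$.

A correct prediction leaves $\Phi$ unchanged. On a mistaken trial $t>1$ we have $y_ts_t\le0$, and so $|y_t-s_t|\ge1$. Both $t$ and $\eta_t$ belong to $\mathcal M$, so (3) gives

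$$\langle\mathbf c-\mathbf w_t,\mathbf x_t\rangle=y_t-y_{\eta_t}-\mathbf w_t(i_t)+\mathbf w_t(i_{\eta_t})=y_t-s_t .$$

In particular $\mathbf M\mathbf x_t\neq\mathbf 0$, so $\|\mathbf x_t\|>0$ and the update is well defined. Expanding the square,

$$\Phi_{t+1}=\Big\|\mathbf c-\mathbf w_t-\frac{y_t-s_t}{\|\mathbf x_t\|^2}\mathbf x_t\Big\|^2=\Phi_t-\frac{(y_t-s_t)^2}{\|\mathbf x_t\|^2}\le\Phi_t-\frac1{\|\mathbf x_t\|^2}. \tag{7}$$

Partition $X$ into $\mathcal N(X,\rho)$ cells of squared diameter at most $\rho$. At most $\mathcal N(X,\rho)$ mistakes are the first mistake in their cell, and trial 1 is among these. Every other mistake $t$ has an earlier mistake in its cell, so $\|\mathbf x_t\|^2\le\rho$ by the choice of $\eta_t$. By (7) it lowers $\Phi$ by at least $1/\rho$. Since $\Phi$ is nonnegative, nonincreasing and initially at most $\|\mathbf u\|^2$, there are at most $\|\mathbf u\|^2\rho$ such mistakes. □

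### 4.2 General Kernels are Hard for POUNCE

Diagonal dominance was used only in Lemma 1. Novikoff's theorem holds for every kernel, so one might hope to drop this step as well. The next proposition rules that out, even with worse constants.

**Proposition 3.** *For every even $n\ge4$ there are a positive definite $n\times n$ matrix $\mathbf M$, a sequence of $n$ examples with $\mathcal N(X,25)=1$, and a vector $\mathbf u$ with $\|\mathbf u\|^2\le9$ and $\mathbf u(i_t)y_t\ge1$ for all $t$, such that* POUNCE *errs on every trial.*

*Proof.* By (3), $s_t=y_{\eta_t}+\langle\mathbf w_t,\mathbf x_t\rangle$. In this form the algorithm can be run in any Euclidean space, and it depends only on differences of inputs. Write $n=2k+2$. Take orthonormal vectors $\mathbf a,\mathbf b,\mathbf f_1,\dots,\mathbf f_k$ and put $\mathbf d_j:=\mathbf a+2\mathbf f_j$. Present the points

$$(\mathbf p_1,\dots,\mathbf p_n):=(\mathbf 0,\ 2\mathbf b,\ \mathbf d_1,\ 2\mathbf b-\mathbf d_1,\ \dots,\ \mathbf d_k,\ 2\mathbf b-\mathbf d_k),$$

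with the first labeled $-1$ and the rest $+1$. The squared distance from $\mathbf d_j$ to $\mathbf 0$ is $5$, and to each other point it is $8$, $9$, $16$ or $24$. By the symmetry $\mathbf p\mapsto2\mathbf b-\mathbf p$, the unique nearest point to $2\mathbf b-\mathbf d_j$ is $2\mathbf b$. The squared diameter is $24$.

Trial 2 has score $s_2=-1$ and produces the hypothesis $\mathbf b$. With this hypothesis, $\mathbf d_j$ receives score $-1$, and the hypothesis becomes $\mathbf b+\frac25\mathbf d_j$. Then $2\mathbf b-\mathbf d_j$ receives score $1-2=-1$, and the hypothesis returns to $\mathbf b$. Thus every trial is a mistake.

Now adjoin further orthonormal vectors $\mathbf h,\mathbf g_1,\dots,\mathbf g_n$ and put $\mathbf q_t:=\mathbf p_t+\mathbf h+\epsilon\mathbf g_t$. The nearest neighbors above were unique and the scores nonzero. By continuity, for small $\epsilon>0$ every trial on $\mathbf q_1,\dots,\mathbf q_n$ is still a mistake, and the squared diameter is at most $25$.

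The $\mathbf q_t$ are linearly independent. Let $\mathbf M$ be the inverse of their Gram matrix and let $i_t=t$. Then $\langle\mathbf v_s,\mathbf v_t\rangle=\mathbf q_s\cdot\mathbf q_t$, so POUNCE with $\mathbf M$ reproduces this run. Finally, put $\mathbf z:=2\mathbf a+2\mathbf b-\mathbf h$ and $u_t:=\mathbf z\cdot\mathbf q_t$, so that $\mathbf u=(-1,3,1,\dots,1)^\top$. The quantity $\mathbf u^\top\mathbf M\mathbf u$ is the squared length of the projection of $\mathbf z$ onto the span of the $\mathbf q_t$, which is at most $\mathbf z\cdot\mathbf z=9$. □

## 5 The Exponential Embedding

Herbster's application of (1) to graphs built from data [2, Theorem 8] also loses its additive one. We follow his derivation, using (3) in place of Rayleigh's monotonicity law.

Let $S=\{x_1,\dots,x_n\}$ carry labels $\mathcal Y:S\to\{-1,1\}$ and a *discrepancy* $d$, meaning a symmetric function into $[0,\infty]$ that vanishes exactly on the diagonal. Assume that the pairs at finite discrepancy form a connected graph. For $a>0$, let $\mathbf G^a$ be the Laplacian with edge weights $e^{-ad(x_i,x_j)}$, which is then irreducible.

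Let $\delta>0$ be the least discrepancy between oppositely labeled points, with $\delta=\infty$ if there are none. The *$\rho$-components* of $S$ are the components of the graph joining pairs at discrepancy at most $\rho$. Let $\mathcal C^\circ$ be the least number of $\rho$-components over $0<\rho<\delta$.

**Corollary 4.** *For all sufficiently large $a$,* POUNCE *with $\mathbf M=\mathbf G^a$ makes at most $\mathcal C^\circ$ mistakes on any sequence of points of $S$ labeled by $\mathcal Y$.*

*Proof.* Fix $\rho<\delta$ attaining $\mathcal C^\circ$. Let $x_p,x_q$ lie in one $\rho$-component and put $\mathbf z:=\mathbf v_p-\mathbf v_q$. By (2), $|z_i-z_j|\le e^{a\rho/2}\|\mathbf z\|$ whenever $d(x_i,x_j)\le\rho$. Summing along a path from $x_p$ to $x_q$ and using (3),

$$\|\mathbf z\|^2=z_p-z_q\le ne^{a\rho/2}\|\mathbf z\|.$$

Hence $\mathcal N(X,n^2e^{a\rho})\le\mathcal C^\circ$. At most $n^2/4$ pairs have opposite labels, so by (2) the vector $u_i:=\mathcal Y(x_i)$ satisfies $\|\mathbf u\|^2\le n^2e^{-a\delta}$. Theorem 2 now gives

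$$|\mathcal M|\le\mathcal C^\circ+n^4e^{-a(\delta-\rho)}.$$

The last term is less than one for large $a$, and $|\mathcal M|$ and $\mathcal C^\circ$ are integers. □

## 6 Discussion

The proof separates the roles of the hypotheses. The condition on the null space makes differences of entries into inner products. The nearest neighbor rule makes $\|\mathbf x_t\|^2\le\rho$ on all but $\mathcal N(X,\rho)$ mistakes. Diagonal dominance lets a comparator with margin one be replaced by one that matches the labels exactly, and Proposition 3 shows that positive definiteness alone does not suffice.

No further constant can be subtracted from (6). Take an irreducible Laplacian, labels all equal to $+1$, the all-ones comparator, and $\rho$ at least the squared diameter of $X$. Both sides of (6) then equal one.

## References

1. A. Beurling and J. Deny. Espaces de Dirichlet I. Le cas élémentaire. *Acta Math.*, 99:203–224, 1958.
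2. M. Herbster. Exploiting cluster-structure to predict the labeling of a graph. In *Proc. 19th Intl. Conf. on Algorithmic Learning Theory*, 2008.
3. M. Herbster and G. Lever. Predicting the labelling of a graph via minimum $p$-seminorm interpolation. In *Proc. 22nd Conf. on Learning Theory*, 2009.
4. M. Herbster, G. Lever, and M. Pontil. Online prediction on large diameter graphs. In *Advances in Neural Information Processing Systems 21*, 2008.
5. M. Herbster and M. Pontil. Prediction on a graph with a perceptron. In *Advances in Neural Information Processing Systems 19*, pages 577–584, 2007.
6. J. Fakcharoenphol and B. Kijsirikul. Low congestion online routing and an improved mistake bound for online prediction of graph labeling. arXiv:0809.2075, 2008.
7. S. Kaczmarz. Angenäherte Auflösung von Systemen linearer Gleichungen. *Bull. Int. Acad. Polon. Sci. Lett. A*, 35:355–357, 1937.
8. M. Keller, D. Lenz, and R. K. Wojciechowski. *Graphs and Discrete Dirichlet Spaces*. Springer, 2021.
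9. A. Novikoff. On convergence proofs for perceptrons. In *Proc. Sympos. Math. Theory of Automata*, 1963.
10. E. M. Ouhabaz. $L^\infty$-contractivity of semigroups generated by sectorial forms. *J. London Math. Soc. (2)*, 46:529–542, 1992.
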